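\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pt}{\tilde p}
\newcommand{\kl}{\underline{k}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Minimax estimation of entropy-type integral functionals under $L_2$-smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider densities on the $d$-dimensional torus that lie between known bounds $0<a<1<b$ and have smoothness $\alpha<d/4$ in $L_2$, in the Sobolev or the Nikolskii sense. For $\alpha<2$, we find the minimax risk, up to constant factors, for every integral functional of one density with an analytic integrand. For Shannon entropy on a Sobolev ball, the root mean square risk is of order
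$$
n^{-2\alpha/d}(\log n)^{\alpha/d}\exp(-\kappa\sqrt{\log n}),
$$
where $\kappa$ is an explicit function of $\alpha/d$ and $b/a$. This is slower, by a power of $n$, than the classical rate $n^{-4\alpha/(4\alpha+d)}$ for smooth functionals. We also obtain the exact orders for R\'enyi entropies, the Kullback--Leibler divergence, and density power divergences of non-integer order. For $\alpha\ge2$, which requires $d\ge9$, our bounds agree up to a power of $\log n$. The estimators are sums of $U$-statistics based on $\ep$-close observations. The lower bounds use a cascade of band-limited random phases.
\end{abstract}

\noindent\emph{AMS 2010 subject classification:} 62G05, 62G20, 62C20, 94A17

\section{Introduction}
Let $X$ and $Y$ be random vectors with densities $p_X$ and $p_Y$ on the torus $\mathbb R^d/\mathbb Z^d$. The usual measures of uncertainty and discrepancy are built from functionals
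$$
T_\phi=T_\phi(p):=\int\phi(p(y))dy,\qquad p=p_X\ \mbox{ or }\ p=(p_X,p_Y).
$$
Among them are the Shannon entropy $-\int p_X\log p_X$, the Kullback--Leibler divergence $\int p_X\log(p_X/p_Y)$, and $q_{s_1,s_2}:=\int p_X^{s_1}p_Y^{s_2}$. The last family gives the R\'enyi entropy and the density power divergence (Basu et al., 1998),
$$
h_s:=\frac{\log q_{s,0}}{1-s},\qquad D_s:=\frac1{s-1}q_{s,0}-\frac s{s-1}q_{1,s-1}+q_{0,s}.
$$

K\"allberg and Seleznjev (2012) estimate such functionals, for integer exponents, by counting $\ep$-close observations. They emphasize the low regularity case, and they measure smoothness by the integrated condition
\begin{equation}\label{L2}
\|p(\cdot+h)-p(\cdot)\|_2\le K|h|^\alpha,
\end{equation}
which is weaker than a pointwise H\"older condition. For quadratic functionals and $\alpha\le d/4$ they obtain the rate $n^{-4\alpha/(4\alpha+d)}$. They leave open the optimality of the rates and the choice of $\ep$.

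In this paper, we ask how well a general entropy-type functional can be estimated under a condition like \eqref{L2}. We assume that $\alpha<d/4$ and that the densities take values in a known interval $[a,b]$, $0<a<1<b$. All the integrands above are then analytic. For $\alpha<2$ and every analytic function $\phi$ of one variable, we express the order of the minimax risk through the errors of best polynomial approximation of $\phi''$. We evaluate this expression for the entropies, and we find the exact orders for several divergences as well. The restriction $\alpha<2$ is automatic when $d\le8$. Without it, the results hold up to a power of $\log n$.

Under pointwise H\"older conditions, $n^{-4\alpha/(4\alpha+d)}$ is the standard rate for smooth functionals at low regularity. Lower bounds are due to Bickel and Ritov (1988) and Birg\'e and Massart (1995), and to Krishnamurthy et al.\ (2014) for divergences. For upper bounds, see Kerkyacharian and Picard (1996), Tchetgen et al.\ (2008), and Mukherjee et al.\ (2015). For $\int p^2$ the same rate is attained under $L_2$-smoothness (Laurent, 1996, Gin\'e and Nickl, 2008). Our results show that this does not extend to any analytic integrand other than a quadratic polynomial. Goldenshluger and Lepski (2022) find minimax rates for $L_k$-norms with integer $k$ on Nikolskii classes in $\mathbb R^d$. Han et al.\ (2020) obtain the rate $(n\log n)^{-\alpha/(\alpha+d)}+n^{-1/2}$ for Shannon entropy under integrated smoothness $\alpha\le2$, when the density may vanish. In a different problem, variance estimation under a rough design, a factor $\exp(-C\sqrt{\log n})$ occurs in a lower bound of Aronow and Lopatto (2026).

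We use polynomial approximation for upper bounds and moment matching for lower bounds, following Lepski et al.\ (1999), Cai and Low (2011), and Wu and Yang (2016). Matching moments independently in small cells leads to the approximation error of $\phi$, whereas the bias of the estimators involves that of $\phi''$. For Shannon entropy the two differ by a factor of order $\log n$ at the relevant degrees. The main new tool, which closes this gap, is a prior under which the density is an affine function of the cosine of a random phase. The phase has small increments on fine scales, so it uses little smoothness. The increments have compactly supported characteristic functions, so the required moments still match exactly.

We now fix the notation. Let $\hat p(\nu)$, $\nu\in\mathbb Z^d$, be the Fourier coefficients of $p$, and put
$$
|p|_{\mc W}^2:=\sum_\nu|\nu|^{2\alpha}|\hat p(\nu)|^2,\qquad
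|p|_{\mc H}^2:=\sup_{t\ge1}t^{2\alpha}\sum_{|\nu|\ge t}|\hat p(\nu)|^2 .
$$
Given $K>0$, the Sobolev class $\mc W$ and the Nikolskii class $\mc H$ consist of the densities with $a\le p\le b$ whose respective seminorm is at most $K$. We write $\mc F$ for either class. Fix an integer $m>\alpha$ and let $\Delta_hp:=p(\cdot+h)-p$. Parseval's identity gives the standard equivalences
\begin{equation}\label{norms}
|p|_{\mc W}^2\asymp\int_{\mathbb R^d}\frac{\|\Delta_h^mp\|_2^2}{|h|^{d+2\alpha}}dh,\qquad
|p|_{\mc H}^2\asymp\sup_{h\ne0}\frac{\|\Delta_h^mp\|_2^2}{|h|^{2\alpha}}.
\end{equation}
Up to the value of $K$, condition \eqref{L2} corresponds to $\mc H$ if $\alpha<1$ and to $\mc W$ if $\alpha=1$.

We observe $n$ independent copies of $X$ and, in the two-sample case, an independent sample of $n$ copies of $Y$. The minimax risk of a functional $T$ is
$$
\mc R_n(T):=\inf_{\hat T}\sup_{p_X,p_Y\in\mc F}\big(\Ex(\hat T-T)^2\big)^{1/2}.
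$$
Throughout, $0<\alpha<d/4$ and
$$
\theta:=2\alpha/d,\qquad\gamma:=1-2\theta\in(0,1),\qquad L:=\log n .
$$
Positive constants $c,C$ may depend on the functional and the class, but not on $n$. The relation $\asymp$ means that the ratio of the two sides lies between two such constants. All bounds are stated for large enough $n$.

Section 2 describes the estimator and gives the general result. Section 3 treats entropies, divergences, and unknown smoothness. The proofs are in Section 4.

\section{Estimation of the functional $T_\phi$}
Let $I:=[a,b]$ for one sample and $I:=[a,b]^2$ for two samples. Denote by $\|\phi''\|$ the largest absolute value on $I$ of the second partial derivatives of $\phi$. For $k\ge2$, define
$$
e_k=e_k(\phi):=\min_{\deg P<k}\|(\phi-P)''\|,\qquad v_k:=k\,n^{-k/(k-\gamma)},
$$
where $\deg P$ is the total degree of the polynomial $P$, and let
$$
r_k:=v_k^\theta=k^{2\alpha/d}\,n^{-2k\alpha/((k-1)d+4\alpha)},\qquad r_1:=0 .
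$$
The sequence $r_k$ is increasing and $e_k$ is non-increasing. The rate will be
$$
S_n=S_n(\phi):=\begin{cases}\ \sup_{k\ge2}\,r_ke_k,&\mc F=\mc W,\\[1mm]
\ \sum_{k\ge2}(r_k-r_{k-1})e_k,&\mc F=\mc H.\end{cases}
$$

We first construct an estimator for a polynomial $P$. Let $W$ be the uniform density on the unit ball, $W_\ep:=\ep^{-d}W(\cdot/\ep)$, and $\pt:=W_\ep*p$. The functional
\begin{equation}\label{TP}
T_{P,\ep}(p):=\int\big(P(\pt)+\nabla P(\pt)\cdot(p-\pt)\big)dy
\end{equation}
is a finite sum of integrals of known kernels against products of the densities. Let $U_n(P,\ep)$ be the sum of the corresponding $U$-statistics. It is unbiased for \eqref{TP}. For $P(x)=x^k$, we have $T_{P,\ep}=k\int\pt^{k-1}p-(k-1)\int\pt^k$. The $U$-statistic for the first integral is that of K\"allberg and Seleznjev (2012), and the combination is the one used by Goldenshluger and Lepski (2022).

Now let $\phi$ be real analytic in a neighborhood of $I$. Its Chebyshev series converges geometrically in $C^2(I)$. Hence we can fix $D\ge1$ such that $\sum_{k>DL}ke_k(\phi)\le1/n$ and some polynomial $\phi_n$ of degree at most $DL$ satisfies $\|\phi-\phi_n\|_{C^2(I)}\le1/n$. For a constant $B\ge1$, group the degrees by
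$$
k_0:=2,\qquad k_{i+1}:=k_i+w_i,\qquad w_i:=\max\{1,\lfloor\min(Bk_i^2/L,\,k_i/10)\rfloor\},
$$
and put $\mc I:=\{i:k_i\le DL\}$. Let $\Pi_i$ be a polynomial of degree less than $k_i$ that attains $e_{k_i}(\phi_n)$, with $\Pi_0=0$ and $\Pi_i=\phi_n$ for $i\notin\mc I$. The estimator is
\begin{equation}\label{est}
\hat T_n:=\sum_{i\in\mc I}U_n(\Pi_{i+1}-\Pi_i,\ep_i),\qquad\ep_i^d:=C_0v_{k_{i+1}-1},
\end{equation}
where $C_0$ is a large constant. Thus terms of higher degree use a larger radius. In \eqref{est} one may take $B=1$.

\begin{theorem}\label{th1}
Let $0<\alpha<d/4$, and let $\phi$ be non-affine and real analytic in a neighborhood of $I$.
\begin{itemize}
\item[(i)] For one or two samples and $\alpha<2$,
$$
\sup_{p_X,p_Y\in\mc F}\big(\Ex(\hat T_n-T_\phi)^2\big)^{1/2}\le CS_n(\phi).
$$
For $\alpha\ge2$, we have $\mc R_n(T_\phi)\le C(\log n)^{2\alpha+1}S_n(\phi)$.
\item[(ii)] For one sample, every estimator $\hat T$ satisfies
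$$
\sup_{p\in\mc F}\Pb\big(|\hat T-T_\phi|\ge cS_n(\phi)\big)\ge1/3 .
$$
\end{itemize}
In particular, $\mc R_n(T_\phi)\asymp S_n(\phi)$ for one sample and $\alpha<\min(2,d/4)$.
\end{theorem}

\noindent\textbf{Remark 1.} The classical rate is $r_2$. Since $S_n\ge r_3e_3$ and $r_3/r_2$ grows like a power of $n$, that rate is unattainable for one sample unless $\phi$ is a polynomial of degree at most two. For a polynomial of degree $k$, we have $S_n\asymp r_k$. The upper bound for a fixed $k$ is essentially contained in the bias and variance calculations of Goldenshluger and Lepski (2022).

\section{Applications}
\subsection{Estimation of entropy and divergence}
Define
$$
\rho:=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad
\kappa:=2\sqrt{\frac{2\alpha}d\Big(1-\frac{4\alpha}d\Big)\log\rho}\,,
$$
and, with $\iota:=0$ for $\mc W$ and $\iota:=1/4$ for $\mc H$,
$$
\Psi_n(s):=n^{-2\alpha/d}\,(\log n)^{\alpha/d+(1-s)/2+\iota}\exp\big(-\kappa\sqrt{\log n}\big).
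$$

\begin{theorem}\label{th2}
Let $0<\alpha<\min(2,d/4)$. The minimax risk over $\mc F$ is of exact order
\begin{itemize}
\item[(i)] $\Psi_n(1)$ for the Shannon entropy;
\item[(ii)] $\Psi_n(0)$ for the Kullback--Leibler divergence;
\item[(iii)] $\Psi_n(s)$ for $q_{s_1,s_2}$, where $s_1,s_2\ge0$ are not both integers and $s$ is the smallest non-integer among them;
\item[(iv)] $\Psi_n(s)$ for the R\'enyi entropy $h_s$ of non-integer order $s>0$;
\item[(v)] $\Psi_n(s-1)$ for the divergence $D_s$ of non-integer order $s>1$.
\end{itemize}
For $2\le\alpha<d/4$, the lower bounds are unchanged, and the upper bounds hold with an extra factor $(\log n)^{2\alpha+1}$.
\end{theorem}

\noindent\textbf{Remark 2.} The density bounds affect the order of the risk, through the ratio $b/a$, while the radius $K$ affects only the constants. For $\alpha\ge2$, we do not determine the exact power of $\log n$.

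\subsection{Selection of $\ep$ under unknown smoothness}
The radii in \eqref{est} depend on $\alpha$. For the functionals above they can be selected from the data with no loss in the rate of convergence in probability.

\begin{proposition}\label{adapt}
Let $T$ be one of the functionals in Theorem \ref{th2}, and let $\Psi_{n,\alpha}$ be its rate over the class $\mc F=\mc F_\alpha$. Fix $a,b,K$, the type of the class, and $0<\alpha_-<\alpha_+<\min(2,d/4)$. There is an estimator $T_n^*$, not depending on $\alpha$, such that
$$
\sup_{\alpha_-\le\alpha\le\alpha_+}\ \sup_{p_X,p_Y\in\mc F_\alpha}\Pb\big(|T_n^*-T|>C\Psi_{n,\alpha}\big)\to0\ \mbox{ as }n\to\infty .
$$
\end{proposition}

\section{Proofs}
Since $r_k\le(k/n)^\theta$, replacing $\phi$ by $\phi_n$ changes both $T_\phi$ and $S_n$ by $\mathrm O(1/n)$. On the other hand,
\begin{equation}\label{rootn}
\sqrt n\,S_n\ge\sqrt n\,r_2e_2\to\infty .
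\end{equation}
So, until the end of the proof of Theorem \ref{th1}, we write $\phi$ for $\phi_n$. Then $e_k=0$ for $k>DL$, and $\|\phi\|_{C^2(I)}\le C$. For a sequence indexed by $\mc I$, let $\|\cdot\|_*$ be the maximum norm if $\mc F=\mc W$ and the $\ell_1$-norm if $\mc F=\mc H$. Put
\begin{equation}\label{tk}
t_k:=\frac k{nv_k}=n^{\gamma/(k-\gamma)},\quad\mbox{so that}\quad t_k\ge e^{\gamma L/k},\qquad t_k^k=(k/v_k)^\gamma .
\end{equation}

\begin{lemma}\label{blocks}
Let $\kl_i:=k_i-w_i+1$ and $\Lambda:=e^{\theta\gamma B/4}$. For $i\le j$ in $\mc I$, with constants that may depend on $B$,
\begin{itemize}
\item[(a)] $w_i\le k_i/2$, \ $w_i-1\le Bk_i^2/L$, \ and \ $k_i/w_i\le C(1+L/k_i)$;
\item[(b)] $r_k\asymp r_{k_i}$ for $|k-k_i|<w_i$, \ and \ $r_{k_j}\ge c\Lambda^{j-i}r_{k_i}$;
\item[(c)] $S_n\asymp\|(r_{k_i}e_{k_i})\|_*\asymp\|(r_{k_i}e_{\kl_i})\|_*$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} Part (a) is immediate from the definition of $w_i$. We have
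$$
\log\frac{r_{k'}}{r_k}=\theta\log\frac{k'}k+\frac{\theta\gamma L(k'-k)}{(k-\gamma)(k'-\gamma)},
$$
which, with (a), gives the first claim in (b). If $k_i\le L/(10B)$, then $w_i\ge Bk_i^2/(2L)$, and so $r_{k_{i+1}}\ge\Lambda r_{k_i}$. Otherwise $w_i\ge k_i/20$, and $\mc I$ contains a bounded number of such indices. This proves (b).

Monotonicity and (b) yield
$$
S_n\le\|(r_{k_{i+1}-1}e_{k_i})\|_*\le C\|(r_{k_i}e_{k_i})\|_*\le C\|(r_{k_i}e_{\kl_i})\|_* .
$$
For $\mc W$, the last norm is at most $CS_n$ by (b). For $\mc H$, (b) and summation by parts give
$$
\sum_ir_{k_i}e_{\kl_i}=\sum_k(e_k-e_{k+1})\sum_{i:\,\kl_i\le k}r_{k_i}\le C\sum_k(e_k-e_{k+1})r_k=CS_n.\eqno\Box
$$

For $\alpha\ge2$, we modify the kernel used with a polynomial of degree at most $k$. Choose bounded functions $G_\mu$, supported in the unit ball, such that $\int y^{\mu'}G_\mu(y)dy=\delta_{\mu\mu'}$ for all multi-indices with $|\mu|,|\mu'|<m$. Replace $W$ by
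\begin{equation}\label{Wk}
W-\sum_{2\le|\mu|<m}\Big(\int y^\mu W(y)dy\Big)k^{-|\mu|-d}G_\mu(\cdot/k).
\end{equation}
This kernel has integral one, is supported in the ball of radius $k$, and has vanishing moments of orders $1,\ldots,m-1$. Its distance to $W$ in $L_1$ and in $L_2$ is at most $Ck^{-2}$. Hence $\pt$ takes values in the interval or square $I_k$ obtained by enlarging $I$ by $Ck^{-2}$.

We use the following classical facts (see, e.g., Timan, 1963). If $\deg P\le k$ and $|P|\le1$ on $[-1,1]$, then $|P^{(l)}|\le k^{2l}/l!$ on $[-1,1]$ (Markov), and $|P(y)|\le\cosh(k\,\mathrm{arcosh}|y|)$ for $|y|>1$ (Chebyshev). The latter shows that $\sup_{I_k}|P|\le C\sup_I|P|$ when $\deg P\le k$.

\begin{lemma}\label{var}
If $C_0$ is large enough, then for $2\le k\le2DL$, $\deg P\le k$, $\ep^d=C_0v_k$, and densities with values in $[a,b]$,
$$
|\Ex U_n(P,\ep)-T_P|\le C\|P''\|\,\|p-\pt\|_2^2,\qquad
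\Var(U_n(P,\ep))^{1/2}\le C\|P''\|\,r_ke^{-ck}.
$$
\end{lemma}

\noindent{\it Proof.} The first bound follows from \eqref{TP} and Taylor's formula.

An affine $P$ gives a constant statistic. After subtracting an affine function, we may therefore assume that $P$ and $G(x):=P(x)-x\cdot\nabla P(x)$ are bounded by $C\|P''\|$ on $I$, and hence on $I_k$. Let $l$ be a multi-index with one component for each sample. The derivative of order $l$ of the polynomial functional \eqref{TP} has the kernel
$$
H_l(y_1,\ldots,y_{|l|})=\int\partial^lG(\pt(z))\prod_jW_\ep(z-y_j)dz
+\sum_j\partial^lP(\pt(y_j))\prod_{j'\ne j}W_\ep(y_j-y_{j'}).
$$
The term of order $l$ in the Hoeffding decomposition of $U_n(P,\ep)$ is the $U$-statistic whose kernel is the canonical projection of $H_l/l!$ (see, e.g., Lee, 1990). These terms are orthogonal, and $n(n-1)\cdots(n-j+1)\ge(n/e)^j$ for $j\le n$. Thus
$$
\Var(U_n(P,\ep))\le\sum_{1\le|l|\le k}\frac{(eb/n)^{|l|}}{l!}\|H_l\|_2^2 .
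$$
The convolution of $|W_\ep|$ with its reflection is bounded by $C\ep^{-d}$ and has bounded integral. Also, $\|W_\ep\|_2^2\le C\ep^{-d}$. With Markov's inequality, these bounds give
$$
\|H_l\|_2^2\le C^{|l|}\|P''\|^2\ep^{-d(|l|-1)}\big(k^{2|l|}/l!\big)^2 .
$$
There are at most $2^j$ multi-indices with $|l|=j$, and each has $l!\ge2^{-j}j!$. Hence
$$
\Var(U_n(P,\ep))\le\|P''\|^2C_0v_k\sum_{j=1}^k\frac{(Ck^3t_k/C_0)^j}{j!^3},
$$
where $C$ does not depend on $C_0$. By \eqref{tk}, $t_k\ge e^{c_1}$ with $c_1:=\gamma/(2D)$, and so $t_k^j\le t_k^ke^{-c_1(k-j)}$. As $\sum_jz^{3j}/j!^3\le e^{3z}$ for $z\ge0$, the last sum is at most
$$
t_k^k\exp\big(-c_1k+3k(Ce^{c_1}/C_0)^{1/3}\big)\le t_k^ke^{-c_1k/2}
$$
for large $C_0$. It remains to note that $v_kt_k^k=k^\gamma r_k^2$. \hfill$\Box$

\bigskip\noindent{\it Proof of Theorem \ref{th1}(i).} The $i$th polynomial in \eqref{est} has degree at most $k_{i+1}-1$ and second derivatives bounded by $2e_{k_i}$. Lemmas \ref{blocks} and \ref{var} give
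\begin{equation}\label{sd}
\Var(\hat T_n)^{1/2}\le C\sum_ir_{k_i}e_{k_i}e^{-ck_i}\le CS_n
\end{equation}
and
$$
|\Ex\hat T_n-T_\phi|\le C\sum_ir_{k_i}e_{k_i}z_i,\qquad z_i:=\ep_i^{-2\alpha}\|p-W_{\ep_i}*p\|_2^2 .
$$
Let $\alpha<2$. Since $W$ is symmetric,
$$
z_i\le C\sum_\nu|\hat p(\nu)|^2\ep_i^{-2\alpha}\min(1,\ep_i|\nu|)^4 .
$$
On $\mc H$, summation over dyadic shells in $\nu$ gives $\max_iz_i\le C$. By Lemma \ref{blocks}(b), every interval $[t,2t]$ contains a bounded number of the $\ep_i$. Therefore
$\sum_i\ep_i^{-2\alpha}\min(1,\ep_i|\nu|)^4\le C|\nu|^{2\alpha}$, and $\sum_iz_i\le C$ on $\mc W$. In both cases the bias is at most $C\|(r_{k_i}e_{k_i})\|_*\le CS_n$.

For $\alpha\ge2$, the Fourier transform of \eqref{Wk} at $\xi$ differs from one by at most $C\min(1,k|\xi|)^m$. Hence $z_i\le CL^{2\alpha}$ on $\mc H\supset\mc W$. Since $\mc I$ has at most $DL$ elements, the assertion follows. \hfill$\Box$

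\bigskip
The lower bound needs two more lemmas. In both, $(k,w)$ is one of the pairs $(k_i,w_i)$. Thus $k\ge2$, and either $w=1$ or $w\le k/10$.

Let $Z$ have density proportional to $(\sin(z/6)/z)^6$. It is symmetric and has a finite fourth moment. Its characteristic function is non-negative and vanishes outside $(-1,1)$. Put $\lambda_j:=2^{-j}k/8$, and let $J\ge0$ be determined by $w/8<\lambda_J\le w/4$. With independent copies $Z_0,\ldots,Z_J$ of $Z$, define
$$
\Xi:=\sum_{j=0}^J\frac{Z_j}{\lambda_j},\qquad
x(\xi):=\frac{a+b}2+\frac{b-a}2\cos\xi,\qquad
\sigma^2(\xi):=\frac{\sin^2\xi+w^{-2}}{k^2}.
$$
Let $\xi_j:=\xi+\sum_{j'\ge j}Z_{j'}/\lambda_{j'}$, so that $\xi_0=\xi+\Xi$ and $\xi_{J+1}=\xi$. We have $\Ex(\xi_j-\xi)^2\le Cw^{-2}$ and $|\cos(\xi+t)-\cos\xi|\le|t\sin\xi|+t^2/2$. Consequently,
\begin{equation}\label{incr}
\Ex\big(x(\xi_j)-x(\xi_{j+1})\big)^2\le C\big(\lambda_j^{-2}\Ex\sin^2\xi_{j+1}+\lambda_j^{-4}\big)\le C4^j\sigma^2(\xi),\quad0\le j\le J .
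\end{equation}
Introduce the seminorm
$$
\beta(\phi):=\max_{\xi\in\mathbb R}\ \max_{k-w/4\le\omega\le k+2w}\
\frac{\big|\Ex\,\phi(x(\xi+\Xi))e^{-\ii\omega\Xi}\big|}{\sigma^2(\xi)} .
$$

\begin{lemma}\label{approx}
There is $C_1\ge1$, depending only on $a$ and $b$, such that
$$
e_k(\phi)\le C_1\big(\beta(\phi)+e_{k+w}(\phi)\big).
$$
\end{lemma}

\noindent{\it Proof.} We show that
\begin{equation}\label{two}
\beta(\psi)\le C\|\psi''\|\ \mbox{ for }\psi\in C^2(I),\qquad
e_k(P)\le C\beta(P)\ \mbox{ for }\deg P<k+w .
\end{equation}
The lemma follows by taking a polynomial $P$ that attains $e_{k+w}(\phi)$ and $\psi=\phi-P$.

We have $\omega-1\ge7k/8-1\ge\lambda_0$. Hence, given $Z_1,\ldots,Z_J$, the variable $e^{-\ii\omega\Xi}$ is orthogonal to $1$ and to $x(\xi_0)$. We may thus subtract from $\psi$ its tangent at $x(\xi_1)$, and \eqref{incr} with $j=0$ gives the first bound in \eqref{two}.

For the second, write $P(x(\xi))=\sum_{|l|<k+w}f_le^{\ii l\xi}$, where $f_l=f_{-l}$ is real. The characteristic function $g$ of $\Xi$ is non-negative and vanishes outside $(-w/4,w/4)$. Since $g(t)\ge1-Ct^2/w^2$, we have $\int g\ge cw$. Consider
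$$
A(\xi):=\frac1{\int g}\int_{k-w/4}^{k+2w}\Ex\,P(x(\xi+\Xi))e^{-\ii\omega\Xi}d\omega
=\sum_lf_le^{\ii l\xi}\,\frac{\int_{k-w/4}^{k+2w}g(l-\omega)d\omega}{\int g}.
$$
The last ratio equals one for $k\le l<k+w$ and zero for $l\le k-w/2$. Moreover, $|A(\xi)|\le C\beta(P)\sigma^2(\xi)$. If $k=2$, then $w=1$ and $|A|=|f_2|=(b-a)^2|P''|/32$, which proves the claim.

Let $k\ge3$. The cosine polynomial
$$
2\,\mathrm{Re}\big(A(\xi)(1-e^{-2\ii w\xi})^2\big)
$$
can be written as $Q(x(\xi))$ for a polynomial $Q$. The frequencies of $Ae^{-2\ii w\xi}$ and $Ae^{-4\ii w\xi}$ lie in $(k-9w/2,k-w)\subset(-k,k)$. So $\deg(P-Q)<k$ and $\deg Q\le2k$. As $|1-e^{-2\ii w\xi}|^2\le4\min(1,w^2\sin^2\xi)$, we obtain
$$
|Q(x(\xi))|\le C\beta(P)k^{-2}\sin^2\xi .
$$
In the variable $y=\cos\xi$, this means that $Q=(1-y^2)Q_0(y)$ for a polynomial $Q_0$ bounded by $C\beta(P)k^{-2}$ on $[-1,1]$. We have
$$
\frac{d^2Q}{dy^2}=\frac{d^2}{d\xi^2}Q_0(\cos\xi)-3yQ_0'(y)-2Q_0(y).
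$$
Bernstein's inequality for trigonometric polynomials and Markov's inequality now give $e_k(P)\le\|Q''\|\le C\beta(P)$. \hfill$\Box$

\bigskip
From now on, $B$ is fixed so that $\Lambda\ge2C_1$. Let $\beta_i$ be the value of $\beta(\phi)$ for $(k_i,w_i)$. Iterating Lemma \ref{approx} and using Lemma \ref{blocks}(b), we get
$r_{k_i}e_{k_i}\le C\sum_{j\in\mc I,\,j\ge i}2^{i-j}r_{k_j}\beta_j$. Therefore
\begin{equation}\label{beta}
S_n\le C\|(r_{k_i}\beta_i)\|_* .
\end{equation}

Next we define the cascade for a pair $(k,w)$. Choose $\xi$ and $\omega$ attaining $\beta(\phi)$, and then $\vartheta$ such that
\begin{equation}\label{choice}
\Ex\,\phi(x(\xi+\Xi))\cos(\omega\Xi+\vartheta)=\beta(\phi)\sigma^2(\xi).
\end{equation}
Let $\alpha_0:=\min(\alpha,1)$, and fix an integer $R$ with $R^{\alpha_0}\ge16$. For a small constant $\eta>0$, define $\ell$ by $\ell^d=\eta v_k$. A \emph{block} is a cube of side $R^J\ell$. For $0\le j\le J$, it is partitioned into cubes of \emph{level} $j$, of side $R^j\ell$. The $N:=R^{dJ}$ cubes of level zero are called \emph{leaves}.

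Attach an independent copy $Z_\Gamma$ of $Z$ to every cube $\Gamma$ of every level, and let $\mu_0$ be the joint law. If $\Gamma_j(y)$ is the cube of level $j$ containing $y$, put
$$
\Xi(y):=\sum_{j=0}^JZ_{\Gamma_j(y)}/\lambda_j,\qquad u(y):=x(\xi+\Xi(y))-x(\xi).
$$
Both functions are constant on leaves. Define
$$
d\mu_\pm:=\prod_{\mbox{\scriptsize leaves }\Gamma}\big(1\pm\cos(\omega\Xi(\Gamma)+\vartheta)\big)\,d\mu_0 .
$$
Since $\omega\ge\lambda_0$, each factor integrates to one with respect to its own leaf variable. Hence $\mu_\pm$ are probability measures. Under them, the law of $(Z_{\Gamma_j(y)})_{j\le J}$ has density $1\pm\cos(\omega\Xi(y)+\vartheta)\le2$ with respect to its law under $\mu_0$.

Consider a Poisson process on the block with intensity $2n(x(\xi)+u)$, where $u$ is drawn from $\mu_\pm$. Let $\mc L_\pm$ be the density of its law with respect to that of the process with constant intensity $2nx(\xi)$, and let $\Ex_0$ denote expectation under the latter. Put $\kl:=k-w+1\ge\max(2,k/2)$.

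\begin{lemma}\label{hide}
The joint moments of $u$ of order less than $\kl$ are the same under $\mu_+$ and $\mu_-$. For all small enough $\eta$,
$$
\Ex_0(\mc L_+-\mc L_-)^2\le N\,(C_2\sqrt\eta)^k\,t_k^{-k},
$$
where $C_2$ does not depend on $\eta$, $k$, or $n$.
\end{lemma}

\noindent{\it Proof.} Let $M_l(y_1,\ldots,y_l):=\int u(y_1)\cdots u(y_l)\,d(\mu_+-\mu_-)$, and let $V_l$ be the volume of the set where $M_l\ne0$. The likelihood ratios for two fixed functions $u,u'$ have inner product $\exp(2n\int uu'/x(\xi))$ under $\Ex_0$. Expand the exponential, and use $|M_l|\le2b^l$ and $k^l/l!\le e^k$. This gives
\begin{equation}\label{chaos}
\Ex_0(\mc L_+-\mc L_-)^2=\sum_{l\ge1}\frac{(2n/x(\xi))^l}{l!}\|M_l\|_2^2\le4e^k\sum_{l\ge1}(Cn/k)^lV_l .
\end{equation}

Suppose that $l<3k/2$. Given the variables of positive level, the integrals defining $M_l$ factorize over the leaves. On a leaf $\Gamma$ containing $l'$ of the points, the product of the values of $u$ is a trigonometric polynomial of degree $l'$ in $Z_\Gamma/\lambda_0$. If $l'\le\omega-\lambda_0$, its product with $\cos(\omega\Xi(\Gamma)+\vartheta)$ has integral zero. Since $\omega-\lambda_0\ge3k/4$, at most one leaf contains more than $\omega-\lambda_0$ points. If there is none, then $M_l=0$. If there is one, say $\Gamma_0$, then
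$$
M_l=2\int\cos(\omega\Xi(\Gamma_0)+\vartheta)\,u(y_1)\cdots u(y_l)\,d\mu_0 .
$$
Let $\Gamma_j\supset\Gamma_0$ be the cube of level $j$. Integration with respect to $Z_{\Gamma_j}$ alone shows, in the same way, that $M_l=0$ unless
\begin{equation}\label{cluster}
\Gamma_j\mbox{ contains more than }\omega-\lambda_j\mbox{ of the points, for every }0\le j\le J .
\end{equation}
For $j=J$, this requires $l>k-w/2$, and hence $l\ge\kl$. The first assertion follows.

We now bound the volume of the configurations satisfying \eqref{cluster}. Call the least $j$ with $y\in\Gamma_j$ the height of $y$, and select $\kl$ points of smallest height. The number of selected points of height greater than $j$ is at most $\max(0,k-\omega+\lambda_j)\le w/4+\lambda_j\le3\lambda_j$. So their heights sum to at most $3\sum_j\lambda_j\le k$. There are $N$ choices of $\Gamma_0$, at most $2^l$ choices of the selected indices, and at most $4^k$ choices of their heights. Given these, the selected points range over a set of volume at most $R^{dk}\ell^{d\kl}$. Thus
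$$
V_l\le NC^k\ell^{d\kl}(N\ell^d)^{l-\kl},\qquad\kl\le l<3k/2 .
$$
For $l\ge3k/2$, we use $V_l\le(N\ell^d)^l$.

Note that $n\ell^d/k=\eta/t_k$ and $2^J<k/w$. Lemma \ref{blocks}(a) and \eqref{tk} give
$$
N\le C(1+L/k)^{d\log_2R}\le Ct_k^{1/3},\qquad t_k^{w-1}\le e^{2Bk}.
$$
For small $\eta$, the terms with $l<3k/2$ in the last sum of \eqref{chaos} therefore total at most $NC^k(\eta/t_k)^{\kl}\le N(C\sqrt\eta)^kt_k^{-k}$. The remaining terms total at most
$$
\sum_{l\ge3k/2}(C\eta t_k^{-2/3})^l\le2(C\eta)^{3k/2}t_k^{-k}.\eqno\Box
$$

\bigskip\noindent{\it Proof of Theorem \ref{th1}(ii).} Fix $\eta$ so that Lemma \ref{hide} applies and $C_2\sqrt\eta\le1/2$. For the pair $(k_i,w_i)$, denote the values of $x(\xi)$, $\sigma^2(\xi)$, $\ell$, $N$ by $x_i$, $\sigma_i^2$, $\ell_i$, $N_i$. Then
\begin{equation}\label{sizes}
\ell_i^{2\alpha}=\eta^\theta r_{k_i},\qquad\sigma_i^2\ge k_i^{-4},\qquad N_i\ell_i^d\le L^C/n .
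\end{equation}
If $\mc F=\mc H$, the index $i$ below runs over $\mc I$. If $\mc F=\mc W$, it takes a single value, which maximizes $r_{k_i}\beta_i$. By \eqref{beta} and Lemma \ref{blocks}(c), in both cases
\begin{equation}\label{sums}
\sum_ir_{k_i}\beta_i\ge cS_n,\qquad\sum_ir_{k_i}e_{\kl_i}\le CS_n .
\end{equation}
We construct two priors, which depend on constants $\tau,\zeta\in(0,1)$. These will be chosen small, first $\tau$ and then $\zeta$.

\medskip\noindent{\it The priors.}
Choose cubes $\Omega_i$ of side $c_0k_i^{-4}$ whose concentric dilates $3\Omega_i$ are disjoint and lie in one half of the torus. Let $\chi_i$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on $2\Omega_i$ and supported in $3\Omega_i$. Let $\chi$ be a smooth function with integral one, supported in the other half. Put
$$
p_0:=1+\sum_i(x_i-1)\Big(\chi_i-\chi\int\chi_i\Big).
$$
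By scaling, $|\chi_i|_{\mc H}\le|\chi_i|_{\mc W}\le C(c_0k_i^{-4})^{d/2-\alpha}$, and these bounds are summable because $\alpha<d/4$. Fix $c_0$ so small that $p_0$ has seminorm at most $K/2$ and lies in $[(1+a)/2,(1+b)/2]$ on the support of $\chi$. Then $p_0$ is a density with values in $[a,b]$, and $p_0=x_i$ on $2\Omega_i$.

Fill $\Omega_i$ with a grid of blocks for $(k_i,w_i)$. By \eqref{sizes}, their union $\Omega_i^\circ$ can be taken to have volume at least $|\Omega_i|/2$. Set
$$
\delta_i:=\zeta\ell_i^{2\alpha}/\sigma_i^2,\qquad\pi_i:=\delta_i/|\Omega_i^\circ|\le L^Cn^{-\theta}.
$$
Independently for all blocks, declare a block in $\Omega_i$ active with probability $\pi_i$, and draw a cascade from $\mu_\pm$ on it if it is active. Let $u_i$ equal the resulting function $u$ on the active blocks of $\Omega_i$, and zero elsewhere. We write $\Ex_\pm$ for expectation under these two laws.

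Let $V$ be a random vector with a smooth density supported in the unit ball. Define
$$
u_i^*(y):=\Ex_Vu_i(y-\tau\ell_iV),\qquad\Sigma:=\sum_i\int u_i,\qquad
p:=p_0+\sum_iu_i^*-\Sigma\chi .
$$
The function $u_i^*$ is supported in $2\Omega_i$, the values of $x_i+u_i^*$ lie in $[a,b]$, and $\int p=1$.

Write $F_i(u):=\int(\phi(x_i+u)-\phi(x_i))$. Resampling one block changes $u_i$ with probability at most $2\pi_i$, and by at most $CN_i\ell_i^d$ in $L_1$. The Efron--Stein inequality thus gives, under either law,
\begin{equation}\label{conc}
\Var(\Sigma)+\Var\Big(\sum_iF_i(u_i^*)\Big)\le C\sum_i\delta_iN_i\ell_i^d=\mathrm o(1/n).
\end{equation}
By Lemma \ref{hide}, $\bar\Sigma:=\Ex_\pm\Sigma$ does not depend on the sign. Also, $|\bar\Sigma|\le C\sum_i\delta_i\to0$. Hence $a\le p\le b$ with probability tending to one.

\medskip\noindent{\it Smoothness.}
Decompose $u_i=\sum_ju_{ij}$, where $u_{ij}$ is the increment $x(\xi_j)-x(\xi_{j+1})$ of the cascade on active blocks and zero elsewhere. It is constant on cubes of level $j$. By \eqref{incr},
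$$
\Ex_\pm\|u_{ij}\|_2^2\le C\delta_i4^j\sigma_i^2=C\zeta4^j\ell_i^{2\alpha}.
$$
The variable $\|u_{ij}\|_2^2$ is a sum of independent non-negative terms, each at most $CN_i\ell_i^d$. By Chebyshev's inequality, it exceeds twice this bound with probability at most $CL^C/(\zeta nr_2)=\mathrm O(n^{-1/2})$. There are $\mathrm O(L\log L)$ pairs $(i,j)$, so with probability tending to one no such excess occurs.

Since $u_{ij}$ is constant on cubes of side $R^j\ell_i$,
$$
\|\Delta_hu_{ij}\|_2^2\le C\|u_{ij}\|_2^2\min(1,z/R^j),\qquad z:=|h|/\ell_i .
$$
Sum the square roots over $j$, using $\min(1,t)\le\min(t,t^{\alpha_0})$ and $R^{\alpha_0}\ge16$. We obtain
\begin{equation}\label{mod}
\|\Delta_hu_i\|_2^2\le C\zeta\ell_i^{2\alpha}\min(z,z^{\alpha_0}).
\end{equation}
This bound holds for the expectation of the left side. With probability tending to one, it also holds simultaneously for all $i$ and $h$.

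We have $\|\Delta_h^mu_i^*\|_2\le2^{m-1}\|\Delta_hu_i\|_2$. The derivatives of the density of $V$ have integral zero, so also
$\|\Delta_h^mu_i^*\|_2\le C(z/\tau)^m\sup_{|h'|\le\ell_i}\|\Delta_{h'}u_i\|_2$. Therefore \eqref{mod} implies
$$
|h|^{-2\alpha}\|\Delta_h^mu_i^*\|_2^2\le C_\tau\zeta\min(z^{2m-2\alpha},z^{\alpha_0-2\alpha}).
$$
The first exponent is positive and the second is negative. For $\mc W$, integration against $|h|^{-d}dh$ gives $|u_i^*|_{\mc W}^2\le C_\tau\zeta$ by \eqref{norms}. For $\mc H$, disjointness of the supports gives
$\|\Delta_h^m\sum_iu_i^*\|_2^2\le(m+1)\sum_i\|\Delta_h^mu_i^*\|_2^2$.
Every interval $[t,2t]$ contains a bounded number of the $\ell_i$, and so $|\sum_iu_i^*|_{\mc H}^2\le C_\tau\zeta$.

Consequently, if $\zeta$ is small in terms of $\tau$, then $p\in\mc F$ with probability tending to one. On the exceptional event we redefine $p\equiv1$.

\medskip\noindent{\it Separation.}
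By \eqref{choice} and the form of the marginal laws of $\mu_\pm$,
$$
(\Ex_+-\Ex_-)F_i(u_i)=2\delta_i\sigma_i^2\beta_i=2\zeta\ell_i^{2\alpha}\beta_i .
$$
To pass to $u_i^*$, write $\phi=P+\psi$ with $\deg P<\kl_i$ and $\|\psi''\|=e_{\kl_i}$. By Lemma \ref{hide} and the independence of the blocks, $P$ contributes equally to the two expectations, both for $u_i$ and for $u_i^*$. For $\psi$, expand $\psi(x_i+u_i(y-\tau\ell_iV))$ around $x_i+u_i^*(y)$, average over $V$, and integrate over $y$. The linear term vanishes, and we get
$$
\Big|\int\big(\psi(x_i+u_i)-\psi(x_i+u_i^*)\big)\Big|\le\tfrac12e_{\kl_i}\Ex_V\|\Delta_{\tau\ell_iV}u_i\|_2^2 .
$$
By \eqref{mod}, the right side has expectation at most $C\tau\zeta\ell_i^{2\alpha}e_{\kl_i}$. For small enough $\tau$, \eqref{sizes} and \eqref{sums} now yield
$$
\Delta:=(\Ex_+-\Ex_-)\sum_iF_i(u_i^*)\ge\zeta\eta^\theta\sum_ir_{k_i}(2\beta_i-C\tau e_{\kl_i})\ge c\zeta S_n .
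$$
With probability tending to one,
$$
T_\phi(p)=T_\phi(p_0-\bar\Sigma\chi)+\sum_iF_i(u_i^*)+\mathrm O(|\Sigma-\bar\Sigma|).
$$
By \eqref{rootn} and \eqref{conc}, there are thus numbers $T_+$ and $T_-=T_+-\Delta$ such that $|T_\phi(p)-T_\pm|\le\Delta/4$ with probability tending to one under the respective prior.

\medskip\noindent{\it Distance between the mixtures.}
First consider a Poisson process with intensity $2n(p_0+\sum_iu_i-\bar\Sigma\chi)$. Under either prior its restrictions to the blocks are independent, and its law outside the blocks does not depend on the sign. On a block in $\Omega_i$, the two densities are $1-\pi_i+\pi_i\mc L_\pm\ge1/2$. Their squared Hellinger distance is at most $\pi_i^2\Ex_0(\mc L_+-\mc L_-)^2$. By Lemma \ref{hide}, \eqref{tk}, and \eqref{sizes}, the squared Hellinger distance between the two mixtures is at most
$$
\sum_i\frac{|\Omega_i^\circ|}{\ell_i^d}\,\pi_i^2\,2^{-k_i}t_{k_i}^{-k_i}
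\le C\zeta^2\sum_ik_i^{8+4d}\,2^{-k_i}\,v_{k_i}^{2\theta-1+\gamma}\le C\zeta^2,
$$
because $2\theta-1+\gamma=0$. For small $\zeta$, their total variation distance is at most $1/4$.

Now move every point in $2\Omega_i$ by an independent copy of $\tau\ell_iV$, identifying opposite faces of this cube. This replaces $u_i$ by $u_i^*$ in the intensity and cannot increase the total variation distance. Replacing $\bar\Sigma$ by $\Sigma$ changes each mixture by at most $C\sqrt n\,\Ex_\pm|\Sigma-\bar\Sigma|+\mathrm o(1)=\mathrm o(1)$, by the Hellinger bound for Poisson processes and \eqref{conc}. So the two mixtures of Poisson processes with intensity $2np$ are at total variation distance at most $1/4+\mathrm o(1)$.

With probability tending to one, such a process has at least $n$ points. Given $p$, a random selection of $n$ of them is an independent sample from $p$. Apply $\hat T$ to this sample and compare the result with $(T_++T_-)/2$. The two error probabilities of this test sum to at least $3/4-\mathrm o(1)$. Each is at most $\sup_{p\in\mc F}\Pb(|\hat T-T_\phi|\ge\Delta/4)+\mathrm o(1)$. Hence this supremum is at least $1/3$ for large $n$. \hfill$\Box$

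\bigskip\noindent{\it Proof of Theorem \ref{th2}.} Let $\phi''(x)$ be a non-zero multiple of $x^{s-2}$, where $s\ge0$ and $s\notin\{2,3,\ldots\}$. This covers $-\log x$ for $s=0$, $x\log x$ for $s=1$, and $x^s$ for non-integer $s$. We have $x(\xi)=c_2|1+e^{\ii\xi}/\rho|^2$ with $c_2:=(\sqrt a+\sqrt b)^2/4$. With $\nu:=s-2$, the $k$th Fourier coefficient of $x(\xi)^\nu$ is
$$
c_2^\nu\rho^{-k}\sum_{j\ge0}\binom\nu{k+j}\binom\nu j\rho^{-2j}
\sim c_2^\nu(1-\rho^{-2})^\nu\binom\nu k\rho^{-k}\ \mbox{ as }k\to\infty,
$$
by dominated convergence. Its modulus is of order $k^{1-s}\rho^{-k}$. The error of best uniform approximation is at least the modulus of the first omitted coefficient, and at most the sum of the moduli of all omitted coefficients. Hence
\begin{equation}\label{ek}
e_k(\phi)\asymp k^{1-s}\rho^{-k}.
\end{equation}
Put $y:=k-\gamma$ and $y_*:=(\theta\gamma L/\log\rho)^{1/2}$. Then
\begin{equation}\label{laplace}
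r_kk^{1-s}\rho^{-k}=\rho^{-\gamma}n^{-\theta}e^{-\kappa\sqrt L}\,k^{\theta+1-s}\rho^{-(y-y_*)^2/y}.
\end{equation}
The product of the last two factors has maximum of order $y_*^{\theta+1-s}$. Its sum over $k$ is of order $y_*^{\theta+3/2-s}$, the main contribution coming from $|y-y_*|=\mathrm O(\sqrt{y_*})$. The quantity $S_n$ is monotone in the sequence $(e_k)$, so its order is unchanged if $e_k$ is replaced by $\sum_{l\ge k}l^{1-s}\rho^{-l}$. After this replacement, $S_n$ for $\mc H$ equals the sum of \eqref{laplace} over $k$. Thus $S_n\asymp\Psi_n(s)$ for both classes.

Theorem \ref{th1} now gives (i). It also gives the lower bounds in (ii) and (iii), on taking one of the two densities to be uniform. For (ii), we take $p_X\equiv1$.

For the two-sample upper bounds, it suffices to prove $e_k\le Ck^{1-s}\rho^{-k}$ for the integrand, with $s=0$ in (ii). Integrate the Chebyshev series of $\phi''$ twice. For $j\ge2$, the Chebyshev polynomial $\mathsf T_j$ has the primitive $\mathsf T_{j+1}/(2j+2)-\mathsf T_{j-1}/(2j-2)$. We obtain $\phi=\sum_{j\ge1}A_j$ with
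\begin{equation}\label{pieces}
\deg A_j\le j,\qquad\sup_{[a,b]}|A_j^{(l)}|\le Cj^{l-1-s}\rho^{-j},\quad l=0,1,2 .
\end{equation}
Applied to the two terms of $x_1\log x_1-x_1\log x_2$, this gives the bound required for (ii). In (iii), both $x^{s_1}$ and $x^{s_2}$ have expansions satisfying \eqref{pieces} with the same $s>0$. Multiplying them, we get
$$
e_k(x_1^{s_1}x_2^{s_2})\le C\sum_{j+j'\ge k}(j+j')^2(jj')^{-1-s}\rho^{-j-j'}\le Ck^{1-s}\rho^{-k}.
$$

Since $q_{s,0}\in[a^s,b^s]$, taking the logarithm does not change the order of the risk, and (iv) follows. Finally, by (iii), $q_{1,s-1}$ has rate $\Psi_n(s-1)$, while $q_{s,0}$ and $q_{0,s}$ have the smaller rate $\Psi_n(s)$. This gives the upper bound in (v). For the lower bound, take $p_X\equiv1$. The integrand becomes $x^s-sx^{s-1}/(s-1)$ plus a constant, and \eqref{ek} with the triangle inequality gives $e_k\asymp k^{2-s}\rho^{-k}$. The statements for $\alpha\ge2$ follow from Theorem \ref{th1} in the same way. \hfill$\Box$

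\bigskip\noindent{\it Proof of Proposition \ref{adapt}.} We use the method of Lepski (1991). It suffices to treat the integral functionals, since $h_s$ is a Lipschitz function of $q_{s,0}$. For each of them, $e_k\le Ck^{1-s}\rho^{-k}$ and $\Psi_{n,\alpha}=\Psi_n(s)$ for the appropriate $s$. Take $B=1$. The constants in the proof of Theorem \ref{th1}(i) are uniform over $\alpha\in[\alpha_-,\alpha_+]$.

Let $\hat T_{n,\alpha}$ be the estimator \eqref{est}. On $\mc F_\alpha$ its bias is at most $C_3\Psi_{n,\alpha}$. By the first inequality in \eqref{sd}, and \eqref{laplace} with $\rho$ replaced by $\rho e^c$, its standard deviation is at most $\Psi_{n,\alpha}e^{-c'\sqrt L}$ for some $c'>0$.

For the grid points $\alpha_j:=\alpha_-+(j-1)/L\le\alpha_+$, $j\ge1$, form the intervals with centers $\hat T_{n,\alpha_j}$ and radii $(C_3+1)\Psi_{n,\alpha_j}$. Take the largest $j$ for which the first $j$ intervals intersect, and let $T_n^*$ be the midpoint of the intersection.

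The classes $\mc F_\alpha$ decrease in $\alpha$. If the densities belong to $\mc F_\alpha$, then, by Chebyshev's inequality, all intervals with $\alpha_j\le\alpha$ contain $T$, except with probability $\mathrm O(Le^{-2c'\sqrt L})$. When they do, both $T$ and $T_n^*$ lie in the last of them. Its radius is at most $C\Psi_{n,\alpha}$, because changing $\alpha$ by at most $1/L$ changes $\Psi_{n,\alpha}$ by a bounded factor. \hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aronow, P.M., Lopatto, P., 2026, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C., 1998, Robust and efficient estimation by minimising a density power divergence, Biometrika 85, 549--559.

Bickel, P.J., Ritov, Y., 1988, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhy\=a Ser.\ A 50, 381--393.

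Birg\'e, L., Massart, P., 1995, Estimation of integral functionals of a density, Ann.\ Statist.\ 23, 11--29.

Cai, T.T., Low, M.G., 2011, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann.\ Statist.\ 39, 1012--1041.

Gin\'e, E., Nickl, R., 2008, A simple adaptive estimator of the integrated square of a density, Bernoulli 14, 47--61.

Goldenshluger, A., Lepski, O.V., 2022, Minimax estimation of norms of a probability density: I. Lower bounds, II. Rate-optimal estimation procedures, Bernoulli 28; arXiv:2008.10979, 2008.10987.

Han, Y., Jiao, J., Weissman, T., Wu, Y., 2020, Optimal rates of entropy estimation over Lipschitz balls, Ann.\ Statist.\ 48, 3228--3250.

K\"allberg, D., Seleznjev, O., 2012, Estimation of entropy-type integral functionals, arXiv preprint.

Kerkyacharian, G., Picard, D., 1996, Estimating nonquadratic functionals of a density using Haar wavelets, Ann.\ Statist.\ 24, 485--507.

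Krishnamurthy, A., Kandasamy, K., P\'oczos, B., Wasserman, L., 2014, Nonparametric estimation of R\'enyi divergence and friends, arXiv:1402.2966.

Laurent, B., 1996, Efficient estimation of integral functionals of a density, Ann.\ Statist.\ 24, 659--681.

Lee, A.J., 1990, $U$-Statistics: Theory and Practice, Marcel Dekker, New York.

Lepski, O.V., 1991, On a problem of adaptive estimation in Gaussian white noise, Theory Probab.\ Appl.\ 35, 454--466.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999, On estimation of the $L_r$ norm of a regression function, Probab.\ Theory Related Fields 113, 221--253.

Mukherjee, R., Tchetgen Tchetgen, E., Robins, J., 2015, Lepski's method and adaptive estimation of nonlinear integral functionals of density, arXiv:1508.00249.

Tchetgen, E., Li, L., Robins, J., van der Vaart, A., 2008, Minimax estimation of the integral of a power of a density, Statist.\ Probab.\ Lett.\ 78, 3307--3311.

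Timan, A.F., 1963, Theory of Approximation of Functions of a Real Variable, Pergamon Press, Oxford.

Wu, Y., Yang, P., 2016, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans.\ Inform.\ Theory 62, 3702--3720.
\par}
\end{document}
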